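# Adjacency-based search finds all efficient bases of a matroid with Gaussian perturbed costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supported efficient bases of a matroid can be traversed by exchanging one element at a time. For the full efficient set this fails in the worst case: it can be disconnected, and computing it can require exponentially many independence tests. We show that the situation changes when the costs are perturbed by Gaussian noise. Our results hold for every matroid and every fixed number $d$ of objectives.

For any fixed standard deviation $\sigma$, the two-phase method, implemented as a search through adjacent bases, computes all efficient bases in polynomial time with high probability. Moreover, with high probability, every efficient basis is within $O(\sigma^{-16d}\log m)$ exchanges of a supported one, where $m$ is the number of elements. Hence the efficient set is connected under exchanges of this size. Both the logarithm and a power of $1/\sigma$ are needed in the distance bound, and no algorithm for general matroids can be polynomial in both $m$ and $1/\sigma$.

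## 1 Introduction

Solving a multi-objective optimisation problem means finding all of its non-dominated points. Weighted sums of the objectives only reach the supported ones, and for minimum weight bases of a matroid these are well understood. The supported efficient bases are connected under single exchanges [Ehr96]. For a fixed number of objectives, the extreme-supported points can be computed in polynomial time [HR25]. For two objectives, Bachtler, Fritz, and Ruzika [BFR26] find them by walking between adjacent bases, and they ask for decision space methods that handle more objectives.

There are good reasons why such walks stop at the supported solutions. The efficient spanning trees need not be connected [EK97], and the same is true for many other problems [GKR11]. There can be exponentially many non-dominated points [HR94]. If the matroid is given by an independence oracle, then exponentially many tests are needed even for polynomially bounded costs [DKS24].

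Positive results are known under arithmetic restrictions. The efficient set is connected if one of two objectives is binary [GKS21]. Proximity theorems hold for exact constraints with small integer coefficients [ERW24] and for bases that avoid a few group labels [LOX26].

For general costs, the standard exact approach is the *two-phase method* [UT95, SR08, PGE10]. It first determines the weights that define the facets of the convex hull of the outcome set. For each of them, it then lists solutions in order of their weighted sum until nothing efficient can be left. This raises two questions. How far down these lists do the efficient solutions typically lie? And how many exchanges separate them from the supported ones?

We answer both in the model of smoothed analysis [ST04]. An adversary chooses a matroid on $m$ elements and cost vectors in the unit ball of $\mathbb R^d$. Then Gaussian noise of standard deviation $\sigma$ is added. Independent, identically distributed Gaussian costs are a special case. There is a constant $C$, depending only on $d$, such that each of the following holds with probability at least $1-\delta$.

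- The two-phase method stops after $(m/\delta)^{\exp(C/\sigma^2)}$ steps (Theorem 4.6).
- Every efficient basis is within $C\sigma^{-16d}\ln(m/\delta)$ exchanges of a supported one (Theorem 5.3).
- A search restricted to this distance finds all efficient bases in $(m/\delta)^{C\sigma^{-16d}}$ steps (Corollary 5.4).

The expected *number* of efficient solutions is known to be polynomial in smoothed models [BV04, RT09, BR15]. This does not say where they are or how to find them. The general algorithms in [ANRV07, RT09] round the costs and call a pseudo-polynomial algorithm. Algebraic methods provide one for graphic and linear matroids, which gives a better dependence on $\sigma$ than ours. For general matroids none exists [DKS24].

Closest in spirit are the bounds on integrality gaps and branch-and-bound trees for random binary programs [DF89, DDM23, BDHT23]. There, cheap variables can be flipped independently, whereas in a matroid each exchange alters which other exchanges are possible. To our knowledge, no polynomial bound for the two-phase method was known even for spanning trees with two independent Gaussian objectives.

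The basic idea is the following. For a fixed weight, the order of the bases does not depend on the noise orthogonal to that weight. This noise scatters the images of the best bases along the supporting hyperplane. We show that polynomially many of them leave no hole, so all later bases in that region are dominated.

**Contributions and outline.** Section 2 collects the definitions and tools we need. In Section 3, we prove a covering theorem for trees with Gaussian edges, and show that large set families contain suitable trees. We apply both to matroids in Section 4 and bound the running time of the two-phase method. Section 5 improves the dependence on $\sigma$, proves the connectivity result, and gives lower bounds.

## 2 Preliminaries

In this section, we describe the problem, the exchange properties we use, and the random model. Throughout, $d\ge2$ is fixed and $p:=d-1$. All constants, including those in $O(\cdot)$, depend only on $d$. Norms are Euclidean and $\mathbf 1$ is the all-ones vector.

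### 2.1 Multi-objective optimisation

Let $M$ be a matroid on a set $E$ of $m\geq2$ elements and let $c\colon E\to\mathbb R^d$. The *multi-objective minimum weight basis problem* (MMWB) minimises $c(B):=\sum_{e\in B}c(e)$ over the bases of $M$. The relations $\le$ and $<$ are meant component-wise. A basis $B'$ *dominates* $B$ if $c(B')\le c(B)$ and $c(B')\neq c(B)$. A basis is *efficient* if none dominates it. We write $Y$ for the set of all images and $Y_N$ for the images of the efficient bases.

Let $\Lambda:=\{\lambda\ge0:\mathbf 1^{\mathsf T}\lambda=1\}$ and $c_\lambda:=\lambda^{\mathsf T}c$. A basis is *supported* if it minimises $c_\lambda$ for some $\lambda>0$. The *facet weights* are the inner normals in $\Lambda$ of the facets of $Y^\uparrow:=\operatorname{conv}(Y)+\mathbb R^d_{\ge0}$. We denote the orthogonal projection onto $\lambda^\perp\cong\mathbb R^p$ by $\pi_\lambda$.

**2.1 Observation.**

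(a) Every $y\in Y^\uparrow$ can be written as $z+s\mathbf 1+v$ such that, for some facet weight $\lambda$, the point $z$ is a convex combination of images of $c_\lambda$-minimal bases, $s\ge0$, $v\ge0$, and $\lambda^{\mathsf T}v=0$.

(b) If $\lambda\in\Lambda$, $\lambda^{\mathsf T}y'\le\lambda^{\mathsf T}y$, and $\|\pi_\lambda(y'-y)\|\le\varepsilon$, then $y'\le y+\varepsilon\mathbf 1$.

For (a), move from $y$ in direction $-\mathbf 1$ until a facet is reached. For (b), note that $y'-y$ is its projection plus a non-positive multiple of $\lambda$.

### 2.2 Matroids and adjacency

The *distance* of two bases $A$ and $B$ is $|B\setminus A|$, and they are *adjacent* if it is one. Running times count arithmetic operations and independence tests.

Let $w\colon E\to\mathbb R$. We use the standard facts that the $w$-minimal bases are the bases of a matroid, and that every other basis has a strictly lighter neighbour. In the next two lemmas, $A$ is a $w$-minimal basis.

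**2.2 Lemma.** Let $B$ be a basis and $x\in A\triangle B$. There are $e\in A\setminus B$ and $f\in B\setminus A$ with $x\in\{e,f\}$ such that $B-f+e$ is a basis and $w(e)\le w(f)$.

*Proof.* By symmetric exchange [Bru69], we can choose $e$ and $f$ such that $A-e+f$ is a basis as well. The minimality of $A$ gives the inequality. ∎

Hence every basis is reached from $A$ by a path on which the weight never decreases and the distance from $A$ increases. Consider the *best-first search* that starts at $A$ and repeatedly lists a lightest unlisted neighbour of a listed basis. It lists the bases in order of weight, with polynomial effort per basis. This remains true if it is restricted to the bases within a given distance of $A$.

For an independent set $J\subseteq E\setminus A$, let $A[J]$ be the basis obtained by extending $J$ greedily with elements of $A$, in one fixed order of non-decreasing weight. It is a lightest basis between $J$ and $A\cup J$. In particular, $w(A[B\setminus A])\le w(B)$ for every basis $B$.

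**2.3 Lemma.** If $J+f\subseteq E\setminus A$ is independent and $f\notin J$, then $A[J+f]=A[J]-e+f$ for some $e\in A$, and $w(A[J])\le w(A[J+f])$.

*Proof.* An element of $A$ is accepted if and only if it is not spanned by $J$ and its predecessors in $A$. Thus $A\cap A[J+f]\subseteq A\cap A[J]$, which gives the first claim. For the second, apply Lemma 2.2 to $A[J+f]$ and $f$. This yields a basis between $J$ and $A\cup J$ that is no heavier than $A[J+f]$. ∎

**2.4 Lemma ([GM75]).** Let $A$ and $B$ be any two bases. For every partition of $A\setminus B$ into sets $A_i$, there is a partition of $B\setminus A$ into sets $J_i$ such that each $(A\setminus A_i)\cup J_i$ is a basis.

### 2.3 Perturbed costs

We assume that
$$c(e)=\mu(e)+\sigma g(e),\qquad \|\mu(e)\|\le1,\qquad 0<\sigma\le1,$$
where the $g(e)$ are independent standard Gaussian vectors. The matroid and the means $\mu(e)$ are arbitrary, but fixed in advance. For fixed $\lambda$, the vectors $\pi_\lambda g(e)$ are standard Gaussian in $\lambda^\perp$ and independent of the weights $c_\lambda$.

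A standard Gaussian vector $G$ in $\mathbb R^n$ satisfies the concentration bounds
$$\mathbb E\,e^{\beta\|G\|}\le e^{\beta\sqrt n+\beta^2/2},\qquad \Pr\big(\|G\|\ge\sqrt n+\beta\big)\le e^{-\beta^2/2}\qquad(\beta\ge0).\tag{1}$$

## 3 A generic covering theorem

The goal of this section is to show that the nodes of a sufficiently branching tree with Gaussian edges come very close to any given target. Matroids play no role yet.

As in the analysis of random subset sums [Lue98, dC+23], we track the fraction of a window that is covered. In our setting, however, different branches may be different and may share their random vectors. We therefore use a potential for which one step can be bounded by a linear combination of the potentials of the branches.

### 3.1 A single branching step

Fix $0<\varepsilon\le1$. Let $U(x)$ be the unit ball around $x\in\mathbb R^p$, and let $s(S,x)$ be the fraction of its volume that lies in a set $S$. We define
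$$\varphi(s):=\frac{1-s}{s+\varepsilon^p},\qquad \psi(S,x):=\varphi(s(S,x)).$$
Thus $\psi\le\varepsilon^{-p}$, and enlarging $S$ never increases $\psi$.

**3.1 Lemma.** There is a constant $C_0\geq 1$ such that the following holds for all $\nu\ge1$ and $k\ge k(\nu):=\lceil e^{C_0\nu^2}\rceil$, with $\alpha:=\sqrt{\ln k}/30$.

For $j=1,\dots,k$, let $S_j$ be a random set that contains the $\varepsilon$-ball around the origin. Let $Z_j$ be independent of $S_j$ and equal to a fixed vector of norm at most $\nu$, possibly plus a standard Gaussian vector. Let $G_1,\dots,G_k$ be standard Gaussian vectors that are independent of each other and of the family of all pairs $(S_j,Z_j)$.

If $\mathbb E\,\psi(S_j,x)\le\Phi e^{\alpha\|x\|}$ for all $j$ and $x$, then $S:=\bigcup_j(S_j+Z_j+G_j)$ satisfies
$$\mathbb E\,\psi(S,x)\le k^{-1/100}\,\Phi e^{\alpha\|x\|}\qquad\text{for all }x.$$

*Proof.* Write $k=e^{9\rho^2}$, so that $\alpha=\rho/10$ and $k^{-1/100}=e^{-0.09\rho^2}$. By the choice of $C_0$, we may assume that $\rho\ge100(\nu+\sqrt p)$ and that $\rho$ exceeds any given constant. If $X$ is one of the $Z_j$ or $G_j$, then (1) yields
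$$\mathbb E\,e^{\alpha\|X\|}\le e^{0.006\rho^2},\qquad \mathbb E\,e^{2\alpha\|X\|}\le e^{0.022\rho^2},\qquad \Pr(\|X\|>\rho)\le e^{-0.49\rho^2}.$$
On the ball of radius $2\rho+2$ around the origin, the Gaussian density is at least $\kappa/\operatorname{vol}U(0)$, where $\kappa:=e^{-3\rho^2}$. Let $F_j:=\psi(S_j,x-Z_j-G_j)$, so $\psi(S,x)\le F_j$ for every $j$.

*Case 1: $\|x\|\ge\rho$.* Let $j$ minimise $\|x-G_j\|$. This index is independent of the pairs $(S_i,Z_i)$, so
$$\mathbb E\,\psi(S,x)\le\Phi\, e^{0.006\rho^2}\,\mathbb E\,e^{\alpha\|x-G_j\|}.$$
If one of $G_2,\dots,G_k$ lies in $U(\rho x/\|x\|)$, then $\|x-G_j\|\le\|x\|-\rho+1$. The opposite event has probability at most $e^{-\kappa(k-1)}\le e^{-\rho^2}$ and is independent of $G_1$. On it, we use $\|x-G_j\|\le\|x\|+\|G_1\|$. Together, $\mathbb E\,\psi(S,x)\le2e^{-0.093\rho^2}\Phi e^{\alpha\|x\|}$, which suffices.

*Case 2: $\|x\|<\rho$.* Call $j$ *large* if $\|Z_j\|>\rho$. If more than half of the indices are large, then $\psi(S,x)\le\frac2k\sum_{j\text{ large}}F_j$. By the Cauchy–Schwarz inequality,
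$$\mathbb E\big[e^{\alpha\|Z_j\|}\,1_{\{j\text{ large}\}}\big]\le e^{-0.234\rho^2}.$$
Hence this event contributes at most $2e^{-0.2\rho^2}\Phi e^{\alpha\|x\|}$ to $\mathbb E\,\psi(S,x)$.

Now condition on $G_1$ and all $(S_j,Z_j)$, and assume that at most half of the indices are large. Let $\bar\psi$ be the average of the $k$ values $\psi(S_j,0)$. We claim that the conditional expectation of $\psi(S,x)$ is at most
$$e^{-\rho^2}(F_1+16\bar\psi).\tag{2}$$

Call $j\ne1$ *useful* if it is not large and $\psi(S_j,0)\le4\bar\psi$. There are at least $k/5$ useful indices. Let $s_*$ be the least value $s(S_j,0)$ among them, so $s_*\ge\varepsilon^p$ and $\varphi(s_*)\le4\bar\psi$. For each useful $j$, choose $T_j\subseteq S_j\cap U(0)$ with $s(T_j,0)=s_*$. Every point of $U(x)$ lies in $T_j+Z_j+G_j$ with probability at least $\kappa s_*$, independently for different $j$.

Suppose that $s_*\ge e^{-\rho^2}/2$. A point of $U(x)$ outside $S_1+Z_1+G_1$ then stays uncovered with probability at most $e^{-\kappa s_*k/5}\le e^{-\rho^2}$. The denominator of $\psi(S,x)$ is at least that of $F_1$, so (2) holds.

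Suppose that $s_*<e^{-\rho^2}/2$, and add the translates of the $T_j$ one by one. While less than half of $U(x)$ is covered, the next increase of the covered fraction is at most $s_*$ and has mean at least $\kappa s_*/2$. It is therefore at least $\kappa s_*/4$ with probability at least $\kappa/4$. By Chernoff's bound, except with probability $e^{-\kappa k/160}\le e^{-\rho^2}$, we get
$$s(S,x)\ge\min\{1/2,\ \kappa^2ks_*/160\}\ge e^{\rho^2}s_*.$$
Since $1/s_*\le4\varphi(s_*)\le16\bar\psi$, this gives $\psi(S,x)\le16e^{-\rho^2}\bar\psi$. In the exceptional event, we use $\psi(S,x)\le F_1$. This proves (2).

Finally, $\mathbb E\,\bar\psi\le\Phi$ and $\mathbb E\,F_1\le e^{0.012\rho^2}\Phi e^{\alpha\|x\|}$. The total factor is at most $2e^{-0.2\rho^2}+17e^{-0.988\rho^2}\le e^{-0.09\rho^2}$. ∎

### 3.2 From one step to a tree

The *degree* of a node in a finite rooted tree is its number of children. We call the tree *$k_0$-monotone* if its inner nodes have degree at least $k_0$ and degrees never increase on a path from the root. Its *breadth* is the minimum, over all paths from the root to a leaf, of the product of the degrees of the inner nodes.

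**3.2 Definition.** Take a family of independent standard Gaussian vectors in $\mathbb R^p$. A *$\nu$-Gaussian tree* is a $k(\nu)$-monotone tree in which every edge carries a shift $b+G$ or $b+G-G'$. Here $b$ is a fixed vector of norm at most $\nu$, while the *fresh vector* $G$ and the *partner* $G'$ belong to the family. We require the following.

(i) The fresh vector of an edge leaving a node occurs nowhere else in the subtree of that node.

(ii) The partner of an edge does not occur below that edge.

The *position* of a node is the sum of the shifts on its path from the root.

**3.3 Theorem.** Consider a $\nu$-Gaussian tree of breadth $W$ and a point $t\in\mathbb R^p$. The probability that no node has a position within $2\varepsilon$ of $t$ is at most
$$\varepsilon^{-2p}\,e^{\|t\|^2}\,W^{-1/200}.$$

*Proof.* Let $S$ be the union of the $\varepsilon$-balls around all positions, including that of the root. Let $k$ be the degree of the root and $\alpha:=\sqrt{\ln k}/30$, with $\alpha:=0$ for a single node. We claim that
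$$\mathbb E\,\psi(S,x)\le\varepsilon^{-p}W^{-1/100}e^{\alpha\|x\|}.$$
This is clear for a single node. Otherwise, the subtrees of the children have breadth at least $W/k$, and their values of $\alpha$ are no larger than that of the root. Conditions (i) and (ii) provide the independence required in Lemma 3.1, so the claim follows by induction.

If no position is within $2\varepsilon$ of $t$, then $S$ misses the $\varepsilon$-ball around $t$, and $\psi(S,t)\ge\varepsilon^p$. We conclude by Markov's inequality, using $\alpha\|t\|\le\|t\|^2+\alpha^2/4\le\|t\|^2+(\ln W)/3600$. ∎

The next lemma supplies monotone trees. Let $V_1,\dots,V_s$ be disjoint sets, called *colours*, and let $\mathcal J\neq\emptyset$ be a family of sets that contain exactly one element of each colour. In a *selection tree* for $\mathcal J$, every inner node has a colour that none of its ancestors has. The edges leaving it are labelled with distinct elements of that colour. The labels on each path from the root must be contained in a member of $\mathcal J$.

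**3.4 Lemma.** For every integer $k_0\ge2$, there is a $k_0$-monotone selection tree for $\mathcal J$ whose breadth satisfies $W^2\ge|\mathcal J|\,(2k_0)^{-s}$.

*Proof.* Let $n_i:=|V_i|$. By induction on $\sum_in_i$, we find such a tree with degrees at most $\max_in_i$ and
$$W^2\ge|\mathcal J|\prod_i\frac{n_i+1}{2k_0n_i}.$$
If all $n_i$ are less than $k_0$, the right-hand side is at most one and a single node suffices. Otherwise, assume that $n:=n_1$ is the largest of them.

If some element of $V_1$ lies in fewer than $|\mathcal J|/n^2$ members, delete it together with these members. Since $(1-n^{-2})\frac n{n-1}=\frac{n+1}n$, the right-hand side does not decrease, and the induction hypothesis applies.

If there is no such element, give the root one child for each $f\in V_1$. Below it, attach the tree for $\{J-f:f\in J\in\mathcal J\}$. Each of these families has at least $|\mathcal J|/n^2$ members, and the root contributes a factor $n^2$ to $W^2$. ∎

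## 4 A polynomial time adjacency-based algorithm for MMWB

In this section, we first state the two-phase method and check that it is correct on every input. We then use Theorem 3.3 to show that it stops early.

### 4.1 The two-phase method

Let $\Lambda^*$ consist of the weights in $\Lambda$ that are uniquely determined by $\mathbf 1^{\mathsf T}\lambda=1$ and $d-1$ equations of the form $\lambda_i=0$ or $c_\lambda(e)=c_\lambda(f)$. This set can be computed in polynomial time.

It contains every facet weight $\lambda$. Indeed, the $c_\lambda$-minimal bases are connected. So the directions of the facet are spanned by differences $c(e)-c(f)$ and unit vectors, all orthogonal to $\lambda$. For $d=2$, one can instead use the breakpoints computed in [BFR26] together with the two ends of $\Lambda$.

> **Algorithm 4.1.** The two-phase method. For $K=1,2,4,\dots$:
>
> 1. For each $\lambda\in\Lambda^*$, list the $K$ lightest bases for $c_\lambda$ by best-first search. Let $\theta_\lambda$ be the weight of the last one, or $\infty$ if there are fewer than $K$ bases.
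> 2. Let $\mathcal S$ be the set of all listed bases and $Q:=\{y:\lambda^{\mathsf T}y\ge\theta_\lambda\text{ for all }\lambda\in\Lambda^*\}$.
> 3. If $Q\subseteq c(\mathcal S)+\mathbb R^d_{\ge0}$, return the bases in $\mathcal S$ that no basis in $\mathcal S$ dominates.

**4.2 Observation.** Every unlisted basis has its image in $Q$, so the images of the returned bases are exactly $Y_N$. Distinct bases almost surely have distinct images, in which case all efficient bases are returned.

A round takes time polynomial in $m$ and $K$. To carry out Step 3, consider the vectors $u$ with $u_i\in\{c_i(B):B\in\mathcal S\}\cup\{\infty\}$ for which no $B\in\mathcal S$ has $c(B)<u$. The complement of $c(\mathcal S)+\mathbb R^d_{\ge0}$ is the union of the corresponding sets $\{y:y<u\}$. Such a set meets $Q$ if and only if $\lambda^{\mathsf T}u>\theta_\lambda$ for all $\lambda\in\Lambda^*$, where $0\cdot\infty=0$.

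### 4.2 Applying Theorem 3.3

The facet weights depend on the noise, so we cannot condition on them directly. We work with a fixed grid of weights instead, and the next lemma lets us pass between the two. Let $0<\delta\le1/2$, $N:=m/(\sigma\delta)$, and $\ell:=\ln N$.

**4.3 Lemma.** There are $R=1+O(\sigma\sqrt\ell)$ and $\xi=N^{-O(1)}$, with $\xi\le\sigma^2$, such that the following holds with probability at least $1-\delta/4$. All costs have norm at most $R$, and for every $\lambda\in\Lambda$ at most $2d$ elements are *$\lambda$-tied*. Here $e$ is $\lambda$-tied if $|c_\lambda(e)-c_\lambda(f)|<\xi$ for some $f\ne e$.

*Proof.* The norm bound follows from (1).

Consider $d$ pairs $e_if_i$ that form a forest on the vertex set $E$. Order them so that $e_i$ occurs in no earlier pair, and let $u_i:=c(e_i)-c(f_i)$. Given all other costs, $u_i$ is within distance $\beta$ of the span of its predecessors with probability at most $\beta/\sigma$. Take $\beta:=\sigma\delta/(8dm^{2d})$. With probability at least $1-\delta/8$, all such forests satisfy $|\det(u_1,\dots,u_d)|\ge\beta^d$.

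If more than $2d$ elements are $\lambda$-tied, then some forest has $|\lambda^{\mathsf T}u_i|<\xi$ for all $i$. Its determinant is $O(\xi R^{d-1})$, a contradiction for a suitable $\xi$. ∎

Set $\varepsilon:=\xi/20$, $R_1:=4d^2R$, and $R_2:=2mR+2R_1$. We fix the following sets, each of size $N^{O(1)}$.

- A *grid* $\Gamma\subseteq\Lambda$ in which every $\lambda_0\in\Lambda$ has an *approximation* $\lambda$, meaning that $|(\lambda-\lambda_0)^{\mathsf T}y|\le\varepsilon$ whenever $\|y\|\le R_2$.
- For each $\lambda\in\Gamma$, an $\varepsilon$-net of the ball of radius $R_2$ in $\lambda^\perp$. A net point is *short* if its norm is at most $2R_1$.

Almost surely, distinct bases have distinct weights for every $\lambda\in\Gamma$. We denote the lightest one by $A_\lambda$. It stays optimal for nearby positive weights, so it is supported.

**4.4 Lemma.** There are integers $K(1),\dots,K(m)$ with
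$$\ln K(L)=O(\ell+L/\sigma^2)\qquad\text{and}\qquad\ln K(L)\le e^{O(1/\sigma^2)}\,\ell$$
such that the following holds with probability at least $1-\delta/4$, for all $\lambda\in\Gamma$, all $L$, all $\theta\in\mathbb R$, and all short net points $t$. If at least $K(L)$ bases within distance $L$ of $A_\lambda$ have $c_\lambda$-weight at most $\theta$, then some basis $B$ satisfies
$$c_\lambda(B)\le\theta\qquad\text{and}\qquad\|\pi_\lambda(c(B)-c(A_\lambda))-t\|\le\varepsilon.$$

*Proof.* Let $k_0:=k(2/\sigma)$, let $h:=\lceil C(\ell+\sigma^{-2})\rceil$ for a large constant $C$, and set
$$K(L):=\big\lceil e^{4h}(11k_0)^{2\min\{L,\,k_0h\}}\big\rceil.$$
These numbers satisfy both bounds. Fix $\lambda$, $L$, and $t$, condition on $c_\lambda$, and write $A:=A_\lambda$. It suffices to treat the least $\theta$ that satisfies the hypothesis, and this value is now fixed.

A basis $B$ is determined by $B\setminus A$ and $A\setminus B$. So one of these two sets takes at least $\sqrt{K(L)}$ values on the bases in question. Passing to the dual matroid with costs $-c$ exchanges their roles and preserves $c(B)-c(A)$. We may therefore assume that the family $\mathcal J$ of the sets $B\setminus A$ has at least $\sqrt{K(L)}$ members.

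We first find a $k_0$-monotone selection tree of breadth at least $e^h$ whose paths are labelled by subsets of members of $\mathcal J$. If some member has at least $k_0h$ elements, we take $h$ disjoint $k_0$-subsets of it as the colours and use the complete tree.

Otherwise, all members have size at most $L':=\min\{L,k_0h\}$, and at least $2^{-L'}|\mathcal J|$ of them have the same size $s$. As in colour coding [AYZ95], a random colouring with $s$ colours gives such a member all colours with probability $s!/s^s\ge e^{-s}$. For some colouring, Lemma 3.4 thus yields $W^2\ge|\mathcal J|(11k_0)^{-L'}\ge e^{2h}$.

Assign the basis $A[J]$ to each node, where $J$ is the set of labels on its path. By Lemma 2.3, all these bases have weight at most $\theta$, and an edge labelled $f$ replaces some $e\in A$ by $f$. Give this edge the shift
$$\tfrac1\sigma\pi_\lambda(c(f)-c(e))=\tfrac1\sigma\pi_\lambda(\mu(f)-\mu(e))+\pi_\lambda g(f)-\pi_\lambda g(e).$$
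The tree depends only on $c_\lambda$. Labels lie outside $A$, colours are not repeated on a path, and a removed element is never used further down. Hence this is a $(2/\sigma)$-Gaussian tree.

By Theorem 3.3, the conclusion fails with probability at most $(2\sigma/\varepsilon)^{2p}\exp(\|t\|^2/\sigma^2-h/200)$. Since $\|t\|^2/\sigma^2=O(\ell+\sigma^{-2})$, a union bound completes the proof when $C$ is large. ∎

### 4.3 Bounding the running time

We now turn covering into domination. Let $K'(L):=m^2K(L)+4^d$.

**4.5 Lemma.** Assume the conclusions of Lemmas 4.3 and 4.4. Let $\lambda\in\Gamma$ approximate $\lambda_0\in\Lambda$ and let $A:=A_\lambda$. Let $y=z+s\mathbf 1$, where $s\ge0$ and $z$ is a convex combination of images of $c_{\lambda_0}$-minimal bases. If no basis has $c(B)<y$, then

(a) $\|y-c(A)\|\le R_1$, and

(b) for every $L$, fewer than $K'(L)$ bases within distance $L$ of $A$ satisfy $c_\lambda(B)\le\lambda^{\mathsf T}y+2\varepsilon$.

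*Proof.* By Lemma 2.2, every basis $B$ has the following property.

$(*)$ Either all elements of $A\triangle B$ are $\lambda$-tied, or $B$ has a neighbour that is closer to $A$ and lighter by at least $\xi$.

A $c_{\lambda_0}$-minimal basis has $c_\lambda$-weight at most $c_\lambda(A)+2\varepsilon$, so the first alternative applies to it. Thus $\|z-c(A)\|\le2dR$. Since $c(A)<y$ fails, $s\le2dR$, and (a) follows.

Suppose that (b) fails for some $L$. The first alternative of $(*)$ applies to at most $4^d$ bases, and every basis has at most $m^2$ neighbours. Hence at least $K(L)$ bases within distance $L$ have weight at most $\lambda^{\mathsf T}y+2\varepsilon-\xi\le\lambda^{\mathsf T}y'$, where $y':=y-4\varepsilon\mathbf 1$.

By (a), some short net point is within $\varepsilon$ of $\pi_\lambda(y'-c(A))$. Lemma 4.4 gives a basis $B$ with $c_\lambda(B)\le\lambda^{\mathsf T}y'$ and $\|\pi_\lambda(c(B)-y')\|\le2\varepsilon$. Observation 2.1(b) yields $c(B)\le y-2\varepsilon\mathbf 1$, a contradiction. ∎

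**4.6 Theorem.** For every matroid and all means, Algorithm 4.1 returns all efficient bases within
$$(m/\delta)^{\exp(O(1/\sigma^2))}$$
steps with probability at least $1-\delta$. For fixed $d$ and $\sigma$, this is polynomial in $m$ and $1/\delta$.

*Proof.* Assume the conclusions of Lemmas 4.3 and 4.4. By the second bound on $K(m)$, it suffices to show that Step 3 succeeds once $K\ge K'(m)$.

Every point of $Q$ satisfies all facet inequalities of $Y^\uparrow$. Write it as $z+s\mathbf 1+v$ with a facet weight $\lambda_0$, as in Observation 2.1(a). Then $s\ge s':=\theta_{\lambda_0}-\lambda_0^{\mathsf T}z\ge0$. Let $y:=z+s'\mathbf 1$, so $\lambda_0^{\mathsf T}y=\theta_{\lambda_0}$, and let $\lambda\in\Gamma$ approximate $\lambda_0$.

Suppose that no basis has $c(B)<y$. Lemma 4.5(a) gives $\|y\|\le R_2$, so the $K$ bases listed for $\lambda_0$ have $c_\lambda$-weight at most $\lambda^{\mathsf T}y+2\varepsilon$. This contradicts Lemma 4.5(b) with $L=m$.

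Hence some basis has $c(B)<y\le z+s\mathbf 1+v$. It satisfies $c_{\lambda_0}(B)<\theta_{\lambda_0}$, so it has been listed. ∎

In particular, one run minimises any objective subject to budgets on the others, simultaneously for all values of the budgets.

## 5 Tailoring the search to small perturbations

The exponent in Theorem 4.6 is exponential in $1/\sigma^2$ because the noise of each exchange had to cancel its mean. In this section, we let the means cancel each other instead. An efficient basis far from $A_\lambda$ offers many exchanges whose total effect we know. We bundle them into short sequences with a predictable effect and use each sequence as one edge of a Gaussian tree.

### 5.1 Steering a sequence of exchanges

Let $A$ be the unique minimal basis for weights $w$. Let $a(e)=b(e)+\eta H(e)$, where $b\colon E\to\mathbb R^p$ is fixed and the $H(e)$ are independent standard Gaussian vectors. Let $C_1$ be a constant, to be specified in the proof of Theorem 5.3.

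**5.1 Definition.** A basis $B$ at distance $L$ from $A$ is an *$(L,v)$-witness* if
$$\sum_{e\in A\triangle B}\|b(e)\|^2\le C_1L\qquad\text{and}\qquad\|b(B)-b(A)-v\|\le C_1\eta L.$$

Our use of exchanges between classes of similar elements follows the unicolour exchanges of [ERW24].

**5.2 Lemma.** There are constants $\eta_0,C_2>0$ such that the following holds for $0<\varepsilon\le\eta\le\eta_0$, integers $n\ge1$ and $L\ge C_2n\eta^{-8p-4}$, every $(L,v)$-witness $B$, and every $t\in\mathbb R^p$. Except with probability
$$e^{-n}+(2\eta/\varepsilon)^{2p}\exp\big(\|t\|^2/\eta^2-n/200\big),$$
there are a basis $B'$ and $\theta\in[0,1]$ with
$$w(B')\le\tfrac12\big(w(A)+w(B)\big)\qquad\text{and}\qquad\|a(B')-a(A)-t-\theta v\|\le\varepsilon.$$

*Proof.* *Step 1: removing the weights.* Let $\tau:=(w(B)-w(A))/(2\eta^2L)$ and $\bar w(e):=\lfloor w(e)/\tau+u\rfloor$. Averaging over $u\in[0,1)$ gives a value $u$ with $\bar w(B)-\bar w(A)\le2\eta^2L$. Rounding is monotone, so $A$ is $\bar w$-minimal.

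Let $M'$ be the matroid formed by the $\bar w$-minimal bases between $A\cap B$ and $A\cup B$. Since $\bar w$ is integral, at most $2\eta^2L$ improving exchanges lead from $B$ to a basis $B_1$ of $M'$. An exchange in $M'$ changes $w$ by less than $\tau$. Thus every basis of $M'$ within distance $\eta^2L$ of $A$ satisfies the required bound on $w$. From now on, we work in $M'$.

*Step 2: choosing a sequence of types.* Partition the ball of radius $1/\eta$ into $q=O(\eta^{-2p})$ cells of diameter at most $\eta$. The *class* of $e$ is the cell containing $b(e)$. The remaining elements form one further class, the *outliers*. At most $C_1\eta^2L$ elements of $A\triangle B$ are outliers.

Apply Lemma 2.4 to the partition of $A\setminus B_1$ into its classes $A_i$, and match each $A_i$ arbitrarily with the resulting set $J_i$. For cells $i$ and $j$, let $J_{ij}$ be the set of elements of class $j$ in $J_i$, and let $n_{ij}:=|J_{ij}|$. Let $z_{ij}$ be a point of cell $j$ minus a point of cell $i$.

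By the Cauchy–Schwarz inequality, the norms $\|b(e)\|$ of any $O(\eta^2L)$ elements of $A\triangle B$ sum to $O(\eta L)$. This applies to $B\triangle B_1$ and to the matched pairs that contain an outlier. Hence
$$\sum_{i,j}n_{ij}z_{ij}=v+O(\eta L),\qquad (1-O(\eta^2))L\le\sum_{i,j}n_{ij}\le L.$$

Let $P:=\lceil q^2/\eta^2\rceil$. By the choice of $C_2$, we may assume that $L/(nP^2)$ exceeds any given constant. Fix a sequence that contains each *type* $(i,j)$ exactly $\lfloor Pn_{ij}/L\rfloor$ times. For small $\eta_0$, its length $P'$ lies between $P/2$ and $P$. Its vectors $z_{ij}$ sum to $Pv/L+O(\eta P)$. After adding a common vector of norm $O(\eta)$ to all of them, they sum to exactly $Pv/L$. Every type in the sequence has $n_{ij}\ge L/P$.

*Step 3: providing the exchanges.* For each type in the sequence, extend $(A\setminus A_i)\cup J_{ij}$ to a basis $(A\setminus I_{ij})\cup J_{ij}$ with $I_{ij}\subseteq A_i$. Reveal $H$ on $A$ and let
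$$I'_{ij}:=\{e\in I_{ij}:\|H(e)\|\le2\sqrt p\}.$$
Each element of $I_{ij}$ qualifies with probability at least $3/4$. By augmentation, choose $J'_{ij}\subseteq J_{ij}$ such that $(A\setminus I'_{ij})\cup J'_{ij}$ is a basis. There is a constant $C_3$ such that, for $e\in I'_{ij}$ and $f\in J'_{ij}$,
$$\|a(f)-a(e)-z_{ij}-\eta H(f)\|\le C_3\eta.\tag{3}$$

Declare half of each $J'_{ij}$ to be its *reserve*, and reveal $H$ on the other half. For $\chi\in\{\pm1\}^p$, the *$\chi$-pool* consists of the elements $f$ of the revealed half with $\chi_rH_r(f)\in[C_3,C_3+1]$ for all coordinates $r$. By Chernoff's bound, all reserves and pools have $\Omega(L/P)$ elements, except with probability $O(q^2)e^{-\Omega(L/P)}\le e^{-n}$. Assume that they do.

Let $D$ be a basis and $X\subseteq J'_{ij}$ with $|X|>|D\setminus A|$. We claim that $D-e+f$ is a basis for some $e\in I'_{ij}\cap D$ and $f\in X\setminus D$. Indeed, the independent set $(A\setminus I'_{ij})\cup X$ is larger than $(A\setminus I'_{ij})\cup(D\setminus A)$, and the latter contains $D\setminus I'_{ij}$. So some $f\in X$ is not spanned by $D\setminus I'_{ij}$, and its circuit in $D+f$ meets $I'_{ij}$.

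*Step 4: building the tree.* Let $\nu:=(2C_3+1)\sqrt p$ and $k:=k(\nu)$. We construct a complete $k$-ary tree of depth $n$ whose nodes carry bases, starting with $A$. Each edge performs $P'$ exchanges whose types follow our sequence.

The first exchange on an edge inserts a reserve element $f$. The $k$ edges leaving a node use distinct reserve elements, and all $k$ are excluded further down. Every other exchange inserts an element of a pool. On any path, at most $nP$ exchanges are made and at most $nk$ reserve elements are excluded. So Step 3 always provides the exchange we ask for.

To choose the pools, track the *error* on an edge. This is the change of $a$ so far, minus $\eta H(f)$, minus the sum of the vectors $z_{ij}$ so far. It depends only on revealed values. Always use the pool whose signs are opposite to those of the error. By (3), every coordinate of the error stays at most $(2C_3+1)\eta$ in absolute value.

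Consequently, an edge changes $a$ by $Pv/L+\eta(b'+H(f))$, where $\|b'\|\le\nu$. Given the revealed values, the shifts $b'+H(f)$ form a $\nu$-Gaussian tree of breadth $k^n\ge e^n$. We apply Theorem 3.3 with target $t/\eta$ and accuracy $\varepsilon/\eta$. A node of depth $r$ that meets this accuracy gives the desired basis, with $\theta=rP/L$. Its distance from $A$ is at most $nP\le\eta^2L$, as Step 1 requires. ∎

### 5.2 Connectivity of the efficient set

An efficient basis is selected by the noise, so its noise need not be typical. We overcome this by revealing a blurred copy of the costs, which takes the role of $b$.

**5.3 Theorem.** For every matroid and all means, with probability at least $1-\delta$, every efficient basis is within distance
$$O\big(\sigma^{-16d}\ln(m/\delta)\big)$$
of a supported basis. In this case, any two efficient bases are joined by a sequence of efficient bases in which consecutive ones are at most this far apart.

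*Proof.* The second claim follows from the first, because the supported bases are connected under single exchanges [Ehr96].

Scaling all costs down by a constant lets us assume that $\eta:=\sigma^2\le\eta_0$. Let $n:=\lceil C_4\ell/\eta^2\rceil$ for a large constant $C_4$, and
$$L_0:=\lceil C_2n\eta^{-8p-4}\rceil=O(\sigma^{4-16d}\ell).$$

For $\lambda\in\Gamma$, write $a:=\pi_\lambda c$ and $G:=\pi_\lambda g$. Take further standard Gaussian vectors $G'(e)$ in $\lambda^\perp$, independent of everything else, and define
$$H(e):=\sigma G(e)+\sqrt{1-\sigma^2}\,G'(e),\qquad b(e):=a(e)-\eta H(e).$$
The $H(e)$ are standard Gaussian and uncorrelated with $b$ and $c_\lambda$. As all these variables are jointly Gaussian, $H$ is independent of $(b,c_\lambda)$. We use two events.

The event $\mathcal E_1$ depends only on the costs. It consists of the conclusions of Lemmas 4.3 and 4.4 and the following statement. For all $\lambda\in\Gamma$ and all $L$, each of the $K'(L)$ lightest bases $B$ within distance $L$ of $A_\lambda$ satisfies
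$$\sum_{e\in A_\lambda\triangle B}\|G(e)\|^2=O(\ell+L/\sigma^2).\tag{4}$$
These bases are determined by $c_\lambda$, which is independent of $G$. So (1), the first bound on $K(L)$, and a union bound give $\Pr(\mathcal E_1)\ge1-3\delta/4$.

The event $\mathcal E_2$ concerns all $\lambda\in\Gamma$, $L\ge L_0$, net points $v$, and short net points $t$. It states that the conclusion of Lemma 5.2, with $w=c_\lambda$, holds for the lightest $(L,v)$-witness, if there is one. It then holds for all $(L,v)$-witnesses. The lightest witness is determined by $(b,c_\lambda)$, and $\|t\|^2=O(\ell)$. Hence $\Pr(\mathcal E_2)\ge1-\delta/8$ when $C_4$ is large.

Assume $\mathcal E_1$ and let $B$ be efficient. Write $c(B)=y+v_0$, where $y=z+s\mathbf 1$ and $v_0\ge0$, with a facet weight $\lambda_0$ as in Observation 2.1(a). Let $\lambda\in\Gamma$ approximate $\lambda_0$, let $A:=A_\lambda$, and let $L:=|B\setminus A|$. No basis has an image strictly below $y$, so Lemma 4.5 applies. Its part (a) gives $\|v_0\|\le R_2$, and therefore
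$$c_\lambda(B)\le\lambda^{\mathsf T}y+\varepsilon.\tag{5}$$
By part (b), $B$ is among the $K'(L)$ lightest bases within distance $L$, so it satisfies (4).

Suppose that $L\ge L_0$ for some efficient basis, and select one such $B$ using only the costs. Given the costs, Markov's inequality shows that $\sum_{e\in A\triangle B}\|G'(e)\|^2\le4pL$ with probability at least $1/2$. We show that $\mathcal E_2$ fails in this case.

Since $L\ge\ell$, (4) gives
$$\sum_{e\in A\triangle B}\|H(e)\|^2=O(L),\qquad\sum_{e\in A\triangle B}\|b(e)\|^2=O(L).$$
Choose net points $v$ and $t$ within $\varepsilon$ of $\pi_\lambda v_0$ and of $\pi_\lambda(y-4\varepsilon\mathbf 1-c(A))$, respectively. By Lemma 4.5(a), $t$ is short and
$$\|b(B)-b(A)-v\|\le R_1+\varepsilon+\eta\sum_{e\in A\triangle B}\|H(e)\|=O(\eta L).$$
The constants in these estimates do not depend on $\eta_0$, $C_2$, or $C_4$. We take $C_1$ larger than all of them, so that $B$ is an $(L,v)$-witness.

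If $\mathcal E_2$ held, we would obtain $B'$ and $\theta$ as in Lemma 5.2. Let $y':=y-4\varepsilon\mathbf 1+\theta v_0$, so $\|\pi_\lambda(c(B')-y')\|\le3\varepsilon$. Since $L>2d$, property $(*)$ gives $c_\lambda(B)-c_\lambda(A)\ge\xi$. Together with (5), this yields
$$c_\lambda(B')\le c_\lambda(B)-\xi/2\le\lambda^{\mathsf T}y-9\varepsilon\le\lambda^{\mathsf T}y'.$$
By Observation 2.1(b), $c(B')\le y'+3\varepsilon\mathbf 1<c(B)$, which contradicts the efficiency of $B$.

Thus the probability that $\mathcal E_1$ holds and some efficient basis has $L\ge L_0$ is at most $2\cdot\delta/8$. Adding the failure probability of $\mathcal E_1$ proves the theorem. ∎

The proof also gives an algorithm that generates its candidates purely in the decision space. Unlike Algorithm 4.1, it does not certify that its output is complete.

**5.4 Corollary.** Let $L_1:=\min\{L_0,m\}$. For each $\lambda\in\Gamma$, list the $K'(L_1)$ lightest bases within distance $L_1$ of $A_\lambda$ by best-first search. This takes $(m/\delta)^{O(\sigma^{-16d})}$ steps and finds all efficient bases with probability at least $1-\delta$.

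*Proof.* The proof of Theorem 5.3 places each efficient basis within distance $L_1$ of a basis $A_\lambda$ for which (5) holds. It is then listed by Lemma 4.5(b). The running time follows from $\ln K'(L_1)=O(\ell+L_0/\sigma^2)$. ∎

### 5.3 Lower bounds

We complete this section by showing which features of these bounds cannot be avoided. Part (c) adapts the hidden basis construction of [DKS24]. Here, "with high probability" means with probability tending to one as $m\to\infty$.

**5.5 Theorem.** Let $d=2$. Each of the following holds for infinitely many $m$.

(a) For $\sigma=1$, there is an instance in which, with high probability, some efficient basis has distance $\Omega(\log m)$ from all supported bases.

(b) For $\sigma=m^{-3}$, there is an instance in which this distance is $\Omega(\sigma^{-1/3})$ with high probability.

(c) For $\sigma=m^{-3}$, every algorithm that outputs the efficient set with probability at least $3/4$ on each instance needs $2^{\Omega(\sigma^{-1/3})}$ expected independence tests on some instance.

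*Proof.* In (a) and (b), the matroid consists of $m/2$ disjoint pairs, and a basis selects one element from each. This matroid is graphic.

(a) Let all means be zero, $\lambda:=(\frac12,\frac12)$, and $A:=A_\lambda$. Switching a pair of $A$ increases $c_\lambda$ by the absolute value of a standard Gaussian variable. For every constant $C$, there are with high probability $C\ln m$ pairs for which this increase is $O(\ln m/m)$. Call a basis *cheap* if its weight exceeds $c_\lambda(A)$ by at most $\gamma$. Here $\gamma=\Theta(\ln^2m/m)$ is chosen so that switching any subset of these pairs gives a cheap basis.

Groups of $k(1)$ of these pairs form the levels of a Gaussian tree. For large $C$, Theorem 3.3 gives, with high probability, a cheap basis $B$ with $\pi_\lambda(c(B)-c(A))$ within $\gamma$ of each multiple of $7\gamma$ in $[0,1]$. An efficient basis with image at most $c(B)$ is cheap, and its image is within $2\gamma$ of $c(B)$. So there are $\Omega(m/\ln^2m)$ cheap efficient bases.

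The expected number of cheap bases at distance $j$ from $A$ is at most
$$(m\gamma)^j/j!^2\le\big(O(\ln m)/j\big)^{2j}.$$
Hence, with high probability, all cheap bases are within distance $O(\ln m)$ of $A$. Moreover, at most $m^{1/4}$ of them are within distance $\beta\ln m$, if the constant $\beta$ is small.

A supported basis arises from $A$ by switching an initial segment of one of two sequences of pairs, ordered by their breakpoints on either side of $\lambda$. A cheap basis within distance $\beta\ln m$ of it is determined by three things:

- the segment, for which there are $O(\ln m)$ choices;
- the unswitched pairs in the segment, with at most $m^{1/4}$ choices for small $\beta$;
- the switched pairs outside the segment, with at most $m^{1/4}$ choices.

This accounts for only $O(\sqrt m\ln m)$ bases.

In the remaining parts, the noise vectors have total norm at most $2/m^2$ with high probability, and we assume this.

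(b) Let $m=4n$ with $n$ even. One element of each pair has mean zero. The other has mean $\frac1{3n}(n,-n)$ in $n$ pairs and $\frac1{3n}(n+1,-n-\frac12)$ in the other $n$ pairs. A basis with $i$ elements of the first kind and $j$ of the second has mean
$$\tfrac1{3n}\big(n(i+j)+j,\ -n(i+j)-j/2\big).$$
Every choice of $(i,j)$ other than $(n/2,n/2)$ is worse than this one by at least $1/(6n)$ in some objective. So some basis with $i=j=n/2$ is efficient. The slopes of the two kinds differ by $\Omega(1/n)$, so every supported basis has $j=0$ or $i=n$. The distance is therefore at least $n/2$.

(c) Let $E=\{1,\dots,m\}$ with $m$ even, and $\mu(e):=\frac1{2m}(e,-e)$. Sets with different element sums have incomparable images. Let $\mathcal H$ be a largest family of $(m/2)$-sets with the same sum, so $|\mathcal H|\ge\binom m{m/2}/m^2$. No two of its members are adjacent. Hence removing any of them from the bases of the uniform matroid leaves a matroid.

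Let $M_0$ omit all of $\mathcal H$, and let $M_X$ omit all but $X\in\mathcal H$. Only the query $X$ distinguishes these matroids. Since $X$ is efficient in $M_X$, the correct outputs differ. On $M_0$, the algorithm must therefore query each $X\in\mathcal H$ with probability at least $1/2-o(1)$. ∎

## 6 Conclusion and Future Research

We showed that, under Gaussian perturbations, adjacency reaches the entire efficient set of a matroid, for any fixed number of objectives. With high probability, every efficient basis lies a logarithmic number of exchanges from a supported one, and for fixed $\sigma$ the two-phase method finds them all in polynomial time.

The exponents are large, and we made no attempt to optimise them. Our running times hold with high probability, and we do not bound their expectation. It remains open whether a bound of the form $F(\sigma)\,m^{O(1)}$ is possible.

The proofs use that the noise orthogonal to a weight has the same distribution for all elements. This fails for costs drawn uniformly from a cube, so our theorems do not cover that model.

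Finally, Theorem 5.5(a) concerns the distance to the supported bases. The efficient set might be connected under much smaller exchanges, and it would be interesting to determine the least size that suffices.
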